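# A Sharp log log Law for the Convergence Radius of Newton-Like-Iterative Methods with a Sectorial Inner Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Newton-like-iterative method replaces each Newton step by some sweeps of a splitting iteration. If a sweep contracts by $1-1/\kappa$ and the number of sweeps is fixed, the theory of forcing terms gives a convergence radius of order $1/\kappa$ under Lipschitz conditions. We determine the true worst-case order in Hilbert space, for inner iterations that start from zero and satisfy a sector condition with a fixed constant at the solution. If the derivative and the splitting are Lipschitz continuous in the affine invariant sense, the order is $1/\log\log\kappa$. If they are Hölder continuous with exponent $\lambda<1$, it is $(\log\kappa)^{-(1-\lambda)/(2\lambda)}$. Convergence holds for every choice of the numbers of sweeps. Optimality is shown by a divergent damped block Newton–Jacobi iteration, applied in the Lipschitz case to a quadratic system. Applications to Newton–SOR and to the gradient method are given.

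**Keywords**—Hilbert space, Radius of convergence, Newton-like-iterative method, Affine invariance, Sector condition, Quadratic variation, Newton–SOR method.

## 1. INTRODUCTION

Let $F$ be a Fréchet-differentiable operator from an open convex subset $D$ of a real Hilbert space $E_1$ into a Banach space $E_2$. Let $x^*$ be a solution of

$$F(x)=0 \tag{1}$$

at which $A_*=F'(x^*)$ is invertible. We ask how close to $x^*$ one must start the Newton-like-iterative method

$$x_{i+1}=x_i+s_i^{k_i},\qquad (i\ge0), \tag{2}$$

$$B_is_i^{j+1}=C_is_i^j-F(x_i),\qquad s_i^0=0,\qquad j=0,\dots,k_i-1. \tag{3}$$

Here $A_i=B_i-C_i$ approximates $F'(x_i)$, and $k_i\ge1$ is the number of inner sweeps. We take $B_i=B(x_i)$, as in the Newton–Jacobi and Newton–SOR methods [1,2].

Ypma [3,4] and Argyros [5] analyze (2),(3) as an inexact Newton method in the sense of [6]. Suppose that each step has relative error at most $v<1$, and that $A_*^{-1}F'$ is Hölder continuous with exponent $\lambda$ and constant $L$. The radius obtained in [4] is

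$$\left(\frac{(1+\lambda)(1-v)}{(2+\lambda(1-v))L}\right)^{1/\lambda}. \tag{4}$$

In [5], hypotheses on $F''$ lead to radii that can be larger. Scaled residuals and majorant conditions are treated in [7,8]. In the Lipschitz case all these radii are $O(1-v)$ as $v\to1$. For one SOR sweep on an elliptic problem with mesh size $h$ this means $O(h^2)$, although Newton's method itself behaves in a mesh-independent way [9].

Here we show that, for a large class of splittings, almost all of this loss disappears, and we find the exact order of what remains. Let $U(x^*,\sigma)\subseteq D$ be an open ball, let $B:U(x^*,\sigma)\to L(E_1,E_2)$, and suppose that $B_*=B(x^*)$ is invertible. For some $\lambda\in(0,1]$, $L>0$, $\varepsilon\ge0$, and all $x,y,x_i\in U(x^*,\sigma)$, we assume

$$\|A_*^{-1}(F'(x)-A_*)\|\le L\|x-x^*\|^\lambda, \tag{5}$$

$$\|A_*^{-1}(A_i-A_*)\|\le \varepsilon+L\|x_i-x^*\|^\lambda, \tag{6}$$

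$$\|B_*^{-1}(B(x)-B(y))\|\le L\|x-y\|^\lambda. \tag{7}$$

Convergence of the inner iteration is assumed at $x^*$ only. Put $T=B_*^{-1}A_*$ and $H=I-T$. For some $\kappa\ge32$ and $M\ge1$, we require

$$\|H\|\le1-1/\kappa \tag{8}$$

and the *sector condition*

$$|\langle Tx,y\rangle|\le M[x][y]\quad(x,y\in E_1),\qquad\text{where } [x]^2=\|x\|^2-\|Hx\|^2. \tag{9}$$

By (8), $[\,\cdot\,]$ is a norm. Condition (9) holds with $M=1$ if $H$ is self-adjoint and nonnegative. It also holds for SOR with a fixed parameter on a sparse symmetric positive definite matrix, in the energy norm, with $M$ independent of the size and conditioning of the matrix (Section 3).

Let $m=\log_2\kappa$ and

$$\Lambda=\Lambda(m)=\begin{cases}\log_2m,&\lambda=1,\\ m^{(1-\lambda)/2},&0<\lambda<1.\end{cases} \tag{10}$$

For $\varepsilon=0$ and $\sigma=\infty$, we prove that the worst-case radius under (5)–(9) equals $(L\Lambda)^{-1/\lambda}$, up to factors depending only on $M$ and $\lambda$. Theorem 1 gives convergence and Theorem 2 gives the matching divergence. In the Lipschitz case, $1/\kappa$ is thus replaced by $1/\log\log\kappa$. The constants are not optimized, so (4) may still give the larger number when $\kappa$ is moderate.

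The proof treats the whole trajectory at once. An orbit of $H$ from a unit vector can have length of order $\sqrt{\log\kappa}$, as shown for gradient descent on quadratics by Gupta, Balakrishnan, and Ramdas [10]. Its quadratic variation, however, is bounded. The changes of $B$ along the orbit accumulate like an enclosed area, which is only logarithmic in the length.

Several tools are borrowed. Inequality (13) below is of the type proved by Sakai [11] for products of projections. The summation argument is a form of Young's integration [12], and decompositions into step functions with a logarithmic loss appear in [13]. Interpolation between bounded variation and the supremum norm is used in [14]. The example rests on the logarithmic growth of the triangular part of Hilbert's matrix [15].

## 2. CONVERGENCE ANALYSIS

Let $t_0=0$ and $t_i=k_0+\dots+k_{i-1}$, so that $t_i$ counts the sweeps made before $x_i$ is reached.

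**THEOREM 1.** *Assume (5)–(9). There is $c>0$, depending only on $M$ and $\lambda$, with the following property. If $\delta=\|x_0-x^*\|$ satisfies*

$$\delta\le c\sigma,\qquad \Lambda(\varepsilon+L\delta^\lambda)\le c, \tag{11}$$

*then, for arbitrary positive integers $k_i$, iteration (2),(3) is well defined, remains in $U(x^*,\sigma)$, and converges to $x^*$. Moreover,*

$$\|x_i-x^*-H^{t_i}(x_0-x^*)\|\le\frac{\Lambda(\varepsilon+L\delta^\lambda)}{11c}\,\delta\le\frac{\delta}{11},\qquad(i\ge0). \tag{12}$$

*In particular, $\|x_i-x^*\|\le\delta/2$ as soon as $t_i\ge\kappa$.*

**REMARK 1.** A condition such as (9) is needed. Take $F(x)=x+x|x|/2$ on $\mathbf R$, $\eta=1-1/\kappa$, $B=1/(1+\eta)$, $A_i=F'(x_i)$, and $k_i=1$. Then (5)–(8) hold with $L=\lambda=1$, but the points $\pm2(1-\eta)/(1+\eta)$ form a cycle within distance $2/\kappa$ of the solution.

We need three lemmas. The notation $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $M$ and $\lambda$.

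**LEMMA 1.** *Let $z_n=H^nz_0$ and $\mathcal D(a,b)=\sum_{a\le l<b}[z_l]^2=\|z_a\|^2-\|z_b\|^2$. Then*

$$\|z_a-z_b\|^2\le6M\,\mathcal D(a,b),\qquad (a<b), \tag{13}$$

$$\sum_{n\ge0}\|z_{n+1}-z_n\|\lesssim\sqrt m\,\|z_0\|. \tag{14}$$

**PROOF.** Choose $p\in[a,b)$ minimizing $[z_p]$. Since $z_l-z_{l+1}=Tz_l$, condition (9) gives

$$|\langle z_{a'}-z_{b'},z_p\rangle|\le M\mathcal D(a',b'),\qquad(a\le a'\le b'\le b).$$

Hence

$$\|z_a-z_p\|^2=\mathcal D(a,p)-2\langle z_a-z_p,z_p\rangle\le3M\mathcal D(a,p),$$

$$\|z_b-z_p\|^2=-\mathcal D(p,b)+2\langle z_p-z_b,z_p\rangle\le2M\mathcal D(p,b),$$

and (13) follows.

Next put $a_l=\|Tz_l\|^2$. Then $a_l-a_{l+1}=[Tz_l]^2\ge0$, and (9) with $x=z_l$, $y=Tz_l$ gives $a_l^2\le M^2[z_l]^2(a_l-a_{l+1})$. If $a_n>0$, it follows that

$$\frac1{a_{l+1}}-\frac1{a_l}\ge\frac1{M^2[z_l]^2},\qquad(l<n).$$

Summing and using the Cauchy–Schwarz inequality, we obtain $n\|Tz_n\|\le M\mathcal D(0,n)^{1/2}$. This is also true if $a_n=0$. Apply it to the orbit starting at $z_{2^{j-1}}$, with $n=2^{j-1}$. Since $a_l$ is nonincreasing,

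$$\sum_{2^j\le l<2^{j+1}}\|Tz_l\|\le2M\,\mathcal D(2^{j-1},2^j)^{1/2},\qquad(j\ge1).$$

Let $J=\lceil m\rceil$. The terms with $j\le J$ add up to at most $2M\sqrt J\|z_0\|$. For $j>J$, the $j$th term is at most $2M\exp(-2^{j-1-J})\|z_0\|$, by (8). The indices $l=0,1$ contribute at most $4\|z_0\|$. This proves (14). ∎

We now consider finite sequences $g=(g_0,\dots,g_\nu)$, with the convention $g_{-1}=0$. No constant will depend on $\nu$. For $p=1,2$, define the norm

$$V_p(g)=\max_{-1\le b_0<b_1<\dots\le\nu}\Big(\sum_s\|g_{b_{s+1}}-g_{b_s}\|^p\Big)^{1/p}.$$

We say that $g$ has $N$ *pieces* if $\{0,\dots,\nu\}$ can be divided into at most $N$ intervals on which $g$ is constant. Such a sequence satisfies $V_p(g)\le2N^{1/p}\|g\|_\infty$. Define the linear operator $S$ by

$$(Sg)_0=0,\qquad (Sg)_{n+1}=H(Sg)_n+Tg_n.$$

**LEMMA 2.** *Every sequence $g$ in $E_1$ satisfies*

$$V_1(Sg)\lesssim\sqrt m\,V_1(g),\qquad V_2(Sg)\lesssim V_1(g). \tag{15}$$

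*If $g$ has $N$ pieces, then*

$$V_2(Sg)\lesssim\sqrt N\,\|g\|_\infty. \tag{16}$$

**PROOF.** The sequence $g$ is the sum over $a$ of the sequences $(g_a-g_{a-1})\mathbf 1_{n\ge a}$, and $S$ maps $z\mathbf 1_{n\ge a}$ to $(z-H^{n-a}z)\mathbf 1_{n\ge a}$. Thus (15) follows from Lemma 1.

Let $g$ take the value $g^{(r)}$ on its $r$th piece. Fix $0\le a<b\le\nu$, and let $G(a,b)$ be the sum of $\|g^{(r)}\|^2$ over the pieces meeting $[a,b)$. Let $v$ solve $v_{n+1}=Hv_n+Tg_n$ with $v_a=0$, and write

$$\mathcal D_v(a,b)=\sum_{a\le n<b}[v_n-g_n]^2.$$

Since $v_{n+1}-g_n=H(v_n-g_n)$, we have

$$[v_n-g_n]^2=\|v_n\|^2-\|v_{n+1}\|^2+2\langle v_{n+1}-v_n,g_n\rangle.$$

Therefore

$$\|v_b\|^2+\mathcal D_v(a,b)=2\sum_r\langle\Delta_r,g^{(r)}\rangle,$$

where $\Delta_r$ is the sum of $v_{n+1}-v_n$ over those $n\in[a,b)$ that lie in the $r$th piece. On that piece, $v-g^{(r)}$ is an orbit of $H$. So (13) gives $\sum_r\|\Delta_r\|^2\le6M\mathcal D_v(a,b)$, and the Cauchy–Schwarz inequality yields

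$$\|v_b\|^2+\mathcal D_v(a,b)\le24M\,G(a,b). \tag{17}$$

Put $u=Sg$ and define $\mathcal D_u$ in the same way. By (17), $\mathcal D_u(0,\nu)\le24MN\|g\|_\infty^2$.

If $[a,b)$ lies in one piece, then $\|u_b-u_a\|^2\le6M\mathcal D_u(a,b)$ by (13). Otherwise write $u_n=H^{n-a}u_a+v_n$. Then

$$\sum_{a\le n<b}[H^{n-a}u_a]^2\le2\mathcal D_u(a,b)+2\mathcal D_v(a,b),$$

so that (13) and (17) give

$$\|u_b-u_a\|^2\lesssim\mathcal D_u(a,b)+G(a,b).$$

Sum these estimates over any family of disjoint intervals $[a,b)$. Each piece meets at most two intervals of the second kind. Since $u_{-1}=u_0=0$, we obtain (16). ∎

From now until the end of the proof of Theorem 1, the letters $N$ and $P$ range over $1,2,4,\dots$. Set

$$\varphi(N)=N^{-1/2}\min\{1,(m/N)^\gamma\},\qquad \gamma=\begin{cases}1/(2\log_2m),&\lambda=1,\\(1-\lambda)/2,&\lambda<1.\end{cases}$$

In both cases $\frac12-\gamma\ge\lambda/4$ and $\log_2m+m^\gamma/\gamma\lesssim\Lambda$. Also $\varphi(1)=1$, $\varphi(N)\le2\varphi(2N)$, and

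$$\varphi(N)\ge\min\{N^{-1/2},\sqrt m/N\}\ge1/N.$$

We shall use the estimates

$$\sum_{N\le P}N\varphi(N)^\lambda\lesssim P\varphi(P)^\lambda, \tag{18}$$

$$\sum_NN\varphi(N)^{1+\lambda}\lesssim\Lambda, \tag{19}$$

$$\sum_N\varphi(N)\min\Big\{\sqrt{N/P},\ \sqrt m\,N/P\Big\}\lesssim\Lambda\varphi(P). \tag{20}$$

Estimate (18) holds because consecutive terms increase by a factor of at least $2^{\lambda/4}$.

In (19), the terms with $N\le m$ equal $N^{(1-\lambda)/2}$, and their sum is $\lesssim\Lambda$. The other terms are at most $m^{(1-\lambda)/2}(m/N)^{\lambda\gamma}$, and their sum is $\lesssim m^{(1-\lambda)/2}/\gamma\lesssim\Lambda$.

The left side of (20) is $P^{-1/2}$ times

$$\sum_N\min\{1,(m/N)^\gamma\}\,\min\{1,(mN/P)^{1/2}\}.$$

Dropping the second factor shows that this sum is $\lesssim\log_2m+1/\gamma\lesssim\Lambda$. Replacing the first factor by $(m/N)^\gamma$ and splitting at $N=P/m$ shows that it is also $\lesssim(m^2/P)^\gamma/\gamma\lesssim\Lambda(m/P)^\gamma$. These two bounds give (20).

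Introduce the norms

$$\mathcal K(P,g)=\inf_h\big\{\|g-h\|_\infty+V_1(h)/P\big\},\qquad |||g|||=\sup_P\frac{\mathcal K(P,g)}{\varphi(P)}.$$

They satisfy $\|g\|_\infty\le|||g|||\le V_1(g)$ and

$$\mathcal K(P,g)\le\min\big\{2V_2(g)/\sqrt P,\ V_1(g)/P\big\}. \tag{21}$$

For the second bound in (21), take $h=g$. For the first, let $g\ne0$ and $\tau=V_2(g)/\sqrt P$. Put $h_n=g_n$ if $\|g_n-h_{n-1}\|>\tau$, and $h_n=h_{n-1}$ otherwise. Then $\|g-h\|_\infty\le\tau$. The nonzero jumps of $h$ exceed $\tau$ in norm and are increments of $g$ over nonoverlapping intervals. Hence $V_1(h)\le V_2(g)^2/\tau=P\tau$.

**LEMMA 3.**

(a) *For every $h$, $\ |||h|||+|||Sh|||\lesssim V_1(h)$.*

(b) *Let $g=\sum_N\xi^N$ be a finite sum in which $\xi^N$ has $3N$ pieces and $\|\xi^N\|_\infty\le a\varphi(N)$. Then $|||g|||+|||Sg|||\lesssim\Lambda a$.*

(c) *For every $g$ and $N$, the set $\{0,\dots,\nu\}$ can be divided into at most $N$ intervals on each of which the oscillation of $g$ is at most $3|||g|||\varphi(N)$.*

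**PROOF.** Part (a) follows from (15), (21), and the lower bound for $\varphi$.

In (b), estimates (15), (16), and (21) give

$$\mathcal K(P,\xi^N)+\mathcal K(P,S\xi^N)\lesssim a\varphi(N)\min\Big\{\sqrt{N/P},\sqrt m\,N/P\Big\}.$$

Now sum over $N$ and use (20).

For (c), choose $h$ with $\|g-h\|_\infty+V_1(h)/N\le\frac32|||g|||\varphi(N)$. From left to right, form maximal intervals inside which the total variation of $h$ is at most $V_1(h)/N$. Each interval but the last, together with the jump following it, carries more variation than this. Hence there are at most $N$ intervals. On each of them $g$ oscillates by at most $2\|g-h\|_\infty+V_1(h)/N$. ∎

**PROOF OF THEOREM 1.** We may take $x^*=0$.

*Step 1. A single recurrence for all sweeps.* Put

$$q(x)=x-A_*^{-1}F(x),\qquad Q_i=I-A_*^{-1}A_i.$$

For $t_i\le n<t_{i+1}$, define

$$y_n=x_i+s_i^{\,n-t_i},\qquad g_n=q(x_i)+Q_i(y_n-x_i),\qquad R_n=B_*^{-1}B(x_i)-I.$$

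Then $y_{t_i}=x_i$, and (3) says that $B_i(y_{n+1}-y_n)=-F(x_i)-A_i(y_n-x_i)$. Equivalently,

$$(I+R_n)(y_{n+1}-y_n)=-T(y_n-g_n). \tag{22}$$

Let $w_n=\sum_{l<n}R_l(y_{l+1}-y_l)$ and $z_n=H^nx_0$. By (22), $(y+w)_{n+1}=H(y+w)_n+T(g+w)_n$. Hence

$$y=z+Sg+Sw-w. \tag{23}$$

*Step 2. Approximation by step sequences.* Suppose that $y_0,\dots,y_\nu$ are defined and that $r=|||y|||<\sigma$. Put $\theta=\varepsilon+Lr^\lambda$. By (5), $q$ has Lipschitz constant $\theta$ on the closed ball of radius $r$, and $q(0)=0$. By (6) and (7), $\|Q_i\|\le\theta$ and $\|R_n\|\le\theta$. In particular, $\|g\|_\infty\le3\theta r$.

For each $N$, take the partition that Lemma 3(c) provides for $y$. Cut each of its intervals just before the first index $t_i$ that it contains, if there is one. On the part before the cut, and on an uncut interval, the outer index $i$ is constant. On the part after the cut, every $x_i$ entering $g_n$ or $R_n$ is a value of $y$ on the same interval. Thus we obtain at most $2N$ intervals on which

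$$\operatorname{osc}y\le3r\varphi(N),\qquad \operatorname{osc}g\le9\theta r\varphi(N),\qquad \operatorname{osc}R\le3\theta\varphi(N)^\lambda. \tag{24}$$

For $N>\nu$, use the partition into single points instead.

Let $y^N,g^N,R^N$ be obtained by replacing each sequence by its first value on each interval, and set $y^{1/2}=g^{1/2}=0$, $R^{1/2}=0$. The differences

$$\xi^N=y^N-y^{N/2},\qquad g^N-g^{N/2},\qquad R^N-R^{N/2}$$

have $3N$ pieces and vanish for large $N$. They sum to $y$, $g$, and $R$. By (24), their supremum norms are $\lesssim r\varphi(N)$, $\lesssim\theta r\varphi(N)$, and $\lesssim\theta\varphi(N)^\lambda$, respectively. Lemma 3(b) and (18) now give

$$|||Sg|||\lesssim\Lambda\theta r,\qquad V_1(\xi^N)\lesssim rN\varphi(N),\qquad V_1(R^N)\lesssim\theta N\varphi(N)^\lambda. \tag{25}$$

*Step 3. The effect of changing the splitting.* Write

$$w=\sum_NR^N\xi^N+\sum_Nh^N,\qquad h_n^N=\sum_{l<n}R_l(\xi^N_{l+1}-\xi^N_l)-R_n^N\xi_n^N.$$

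The product $R^N\xi^N$ is constant on the common refinement of the partitions for $N$ and $N/2$. So it has $3N$ pieces, and its supremum norm is $\lesssim\theta r\varphi(N)$. Lemma 3(b) therefore applies to the first sum.

For the second sum, we have $h_0^N=-R_0^N\xi_0^N$ and

$$h^N_{n+1}-h^N_n=(R_n-R_n^N)(\xi^N_{n+1}-\xi^N_n)-(R^N_{n+1}-R^N_n)\xi^N_{n+1}.$$

By (24) and (25),

$$V_1(h^N)\le\|R-R^N\|_\infty V_1(\xi^N)+V_1(R^N)\|\xi^N\|_\infty\lesssim\theta r\,N\varphi(N)^{1+\lambda}.$$

Thus $V_1(\sum_Nh^N)\lesssim\Lambda\theta r$ by (19), and Lemma 3(a) applies. Each of the two sums costs only one factor $\Lambda$, and we get

$$|||w|||+|||Sw|||\lesssim\Lambda\theta r.$$

Moreover, $z=h-Sh$ for the constant sequence $h_n=x_0$, so $|||z|||\lesssim\delta$. In view of (23), there is $\beta\ge1$, depending only on $M$ and $\lambda$, such that

$$|||z|||\le\beta\delta,\qquad |||y-z|||\le\beta\Lambda(\varepsilon+Lr^\lambda)\,r. \tag{26}$$

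*Step 4. Induction.* Take $c=1/(44\beta^2)$. By (11), every $r\le22\beta\delta$ satisfies

$$r<\sigma,\qquad \beta\Lambda(\varepsilon+Lr^\lambda)\le\tfrac12. \tag{27}$$

Let $r_\nu=|||(y_0,\dots,y_\nu)|||$. We show by induction that $y_\nu$ is defined and $r_\nu\le2\beta\delta$. For $\nu=0$ we have $r_0=\delta$.

Assume the assertion for $\nu$. By (27), $\|R_\nu\|\le\frac12$ and $\|g_\nu\|\le\frac32r_\nu$. So $I+R_\nu$ is invertible and $y_{\nu+1}$ is defined. Since $\|T\|\le2$, equation (22) gives $\|y_{\nu+1}-y_\nu\|\le10r_\nu$.

Repeating the last term of a sequence does not increase its norm $|||\cdot|||$, and adding a final jump increases it by at most the size of the jump. Hence $r_{\nu+1}\le11r_\nu\le22\beta\delta$. We may therefore apply (26) and (27) on $\{0,\dots,\nu+1\}$. They give $r_{\nu+1}\le\beta\delta+\frac12r_{\nu+1}$, which completes the induction.

It now follows from (26) that

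$$\|y_n-H^nx_0\|\le4\beta^2\Lambda(\varepsilon+L\delta^\lambda)\delta,\qquad(n\ge0).$$

Since $4\beta^2=1/(11c)$, this proves (12). In particular,

$$\|x_i\|\le\big(e^{-t_i/\kappa}+\tfrac1{11}\big)\delta,$$

which is at most $\delta/2$ for all $i$ with $t_i\ge\kappa$. Such an $x_i$ again satisfies (11). Repeating the argument from it shows that $x_i\to0$. ∎

We next show that the factor $\Lambda$ cannot be reduced, even for a classical splitting of the exact derivative.

**THEOREM 2.** *Let $\lambda\in(0,1]$ and $L>0$, and let $p\ge4$, $k\ge1$ be integers. There is a continuously differentiable map $F$ of the Euclidean space $\mathbf R^{p+1}\times\mathbf R^{p+1}$ into itself with the following properties.*

(a) *$F(0)=0$, and $F'(0)$ is symmetric positive definite. If $\lambda=1$, then $F$ is a quadratic polynomial map.*

(b) *Let $A_i=F'(x_i)$, and let $B(x)$ be twice the block diagonal part of $F'(x)$. Then (5)–(9) hold with $x^*=0$, $\sigma=\infty$, $\varepsilon=0$, $M=1$, and $\kappa=2^{p+1}k$.*

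(c) *There is a point $x_0$ with*

$$L\|x_0\|^\lambda\le c'/\Lambda(p), \tag{28}$$

*where $c'$ depends only on $\lambda$, such that for every choice of $k_i\in\{1,\dots,k\}$ iteration (2),(3) is well defined and $\|x_i\|\to\infty$.*

**PROOF.** Replacing $F(x)$ by $F(ax)/a$ multiplies $L$ by $a^\lambda$ and divides the trajectories by $a$. So it suffices to construct an example in which $L$ is an absolute constant.

*Step 1. The system.* Put

$$\tau_j=2^{-j-1}/k,\qquad T_0=\operatorname{diag}(\tau_1,\dots,\tau_p),\qquad e=p^{-1/2}(1,\dots,1)\in\mathbf R^p.$$

If $\lambda=1$, let $\omega_r=1/(\pi r)$ for $r\ge1$. If $\lambda<1$, let $\omega_1=\frac12$ and $\omega_r=0$ for $r\ge2$. Writing components as superscripts, define the skew-symmetric matrix $\Omega$ by

$$\langle\Omega u,d\rangle=\sum_{j<l}\omega_{l-j}(u^ld^j-u^jd^l). \tag{29}$$

It is a section of a Toeplitz matrix whose symbol has modulus $|2\sum_r\omega_r\sin rt|\le1$. Hence $\|\Omega\|\le1$.

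For $u,u'\in\mathbf R^p$, set

$$\psi(u,u')=\langle v,d\rangle\,\varrho^{\lambda-1},\qquad v=\tfrac12\Omega(u+u'),\quad d=u-u',\quad \varrho^2=\|v\|^2+\|d\|^2,$$

with $\psi=0$ when $\varrho=0$. As a function of $(v,d)$, it has first derivative $O(\varrho^\lambda)$ and, away from the origin, second derivative $O(\varrho^{\lambda-1})$, with absolute constants. It follows that $\psi'$ is $\lambda$-Hölder continuous with an absolute constant. Indeed, for two points at distance $h$, use the first bound if one of them is within $2h$ of the origin, and the second bound otherwise.

We have $\psi(u',u)=-\psi(u,u')$. At $u'=u$, the gradient of $\psi$ in its first argument is

$$b(u)=\|\Omega u\|^{\lambda-1}\Omega u,$$

understood as zero when $\Omega u=0$.

For $z=(u,\zeta)$ and $z'=(u',\zeta')$ in $\mathbf R^p\times\mathbf R$, put

$$\hat e=(e,1),\qquad G(z)=\big(T_0u,\ \tau_p(\zeta-|\zeta|^{1+\lambda})\big),$$

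$$F(z,z')=\begin{pmatrix}\tfrac12\big(z-z'+\psi(u,u')\hat e\big)+G(z')\\[2pt] \tfrac12\big(z'-z+\psi(u',u)\hat e\big)+G(z)\end{pmatrix}. \tag{30}$$

Then $B_*=I$. The symmetric matrix $A_*$ acts as $G'(0)$ on vectors $(z,z)$ and as $I-G'(0)$ on vectors $(z,-z)$. Its eigenvalues are therefore the numbers $\tau_j$ and $1-\tau_j$. This proves (a), and also (8) and (9) with $\kappa=1/\tau_p$ and $M=1$.

The nonlinear part of $F$ consists of two terms. The first is $\frac12\psi(u,u')(\hat e,-\hat e)$, and $A_*^{-1}$ has norm at most $4/3$ on vectors $(z,-z)$. The second carries the factor $\tau_p=\|A_*^{-1}\|^{-1}$. Hence $A_*^{-1}F'$ is $\lambda$-Hölder continuous with an absolute constant. The same is true of $B$, whose nonconstant part involves only $\psi'$. This proves (b).

*Step 2. The iteration on the diagonal.* We have $F(z,z)=(G(z),G(z))$, and hence $F'(z,z)(s,s)=(G'(z)s,G'(z)s)$. Both blocks of $B(z,z)$ equal $I+\hat e\,(b(u),0)^{\mathsf T}$, whose determinant is $1+\langle b(u),e\rangle$.

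Start at $x_0=(\delta\hat e,\delta\hat e)$, where $\delta>0$ will be chosen below. As long as they are defined, the inner iterates have the form $y_n=(z_n,z_n)$ with $z_n=(u_n,\zeta_n)$. Let a bar denote the value at the last outer index $t_i\le n$. Provided $\bar\zeta>0$, equation (3) becomes

$$u_{n+1}=(I-T_0)u_n+f_ne,\qquad f_n=\frac{\langle b(\bar u),T_0u_n\rangle}{1+\langle b(\bar u),e\rangle}, \tag{31}$$

$$\zeta_{n+1}=(1-\tau_p)\zeta_n+f_n+\tau_p\bar\zeta^{\,\lambda}\big((1+\lambda)\zeta_n-\lambda\bar\zeta\big). \tag{32}$$

Put $a_n=\delta+\sum_{l<n}f_l$. We show by induction that each sweep is defined, that $f_n\ge0$, and that the last term of (32) is nonnegative.

Suppose this holds for all earlier sweeps. Solving (31) and (32) gives

$$0<u_n^1\le\dots\le u_n^p,\qquad (1-\tau_j)^na_n\le\sqrt p\,u_n^j\le a_n,\qquad \zeta_n\ge(1-\tau_p)^na_n, \tag{33}$$

and likewise at earlier indices. By (29), $\langle b(\bar u),e\rangle\ge0$, so $B_i$ is invertible.

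Since $(1-\tau_j)^k\ge\frac34$ for all $j$, we have $\zeta_n\ge\frac34\bar\zeta$. Thus the last term of (32) is nonnegative. For the same reason, with $s=(a_n-\bar a)/\sqrt p\ge0$,

$$\tfrac34(\bar u^j+s)\le u_n^j\le\bar u^j+s.$$

For $j<l$, it follows that

$$\bar u^ju_n^l\le\bar u^j(\bar u^l+s)\le\bar u^l(\bar u^j+s)\le\tfrac43\bar u^lu_n^j.$$

As $\tau_l\le\tau_j/2$, formula (29) gives

$$\langle\Omega\bar u,T_0u_n\rangle\ge\frac13\sum_{j<l}\omega_{l-j}\,\tau_j\,u_n^j\,\bar u^l>0. \tag{34}$$

Hence $f_n>0$, and the induction is complete.

*Step 3. Growth.* Let $n_j=2^{j+1}k$, $\rho_j=a_{n_j}$, and $J=\lfloor p/2\rfloor$. For $j\ge1$ and $n\le n_j=1/\tau_j$, we have $(1-\tau_j)^n\ge\frac14$.

Suppose that $\rho_J\le4$. Fix $1\le j\le J$ and consider the indices $n$ with $n_{j-1}+k\le n<n_j$. There are at least $1/(4\tau_j)$ of them. For each, (33) gives

$$\rho_{j-1}\le\bar a\le4,\qquad u_n^j\ge\frac{\rho_{j-1}}{4\sqrt p},\qquad \bar u^l\ge\frac{\bar a}{4\sqrt p}\quad(l>j).$$

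Also $\|\Omega\bar u\|\le4$, so the denominator in (31) is at most $5$. Keeping only the terms of (34) with this $j$, we obtain

$$f_n\ge\frac{\tau_j\,\rho_{j-1}\,\bar a}{240\,p}\,\|\Omega\bar u\|^{\lambda-1}\sum_{r=1}^{p-j}\omega_r. \tag{35}$$

If $\lambda=1$, the last sum is at least $\pi^{-1}\ln(1+p/2)$. If $\lambda<1$, it equals $\frac12$. In the latter case $\|\Omega\bar u\|$ is bounded by the total variation of $(0,\bar u^1,\dots,\bar u^p,0)$, which is at most $2\bar a/\sqrt p$. In both cases, summing (35) gives

$$\rho_j\ge\rho_{j-1}\big(1+\alpha\rho_{j-1}^\lambda\big),\qquad \alpha=c_0\Lambda(p)/p,$$

with an absolute constant $c_0\in(0,\frac14]$.

Now $\alpha\rho_{j-1}^\lambda\le1$, and $(1+t)^{-\lambda}\le1-\lambda t/4$ for $t\in[0,1]$. Therefore

$$\rho_j^{-\lambda}\le\rho_{j-1}^{-\lambda}-\lambda\alpha/4,\qquad(1\le j\le J).$$

Since $\rho_0\ge\delta$ and $J\ge p/3$, this forces $\delta^{-\lambda}>\lambda c_0\Lambda(p)/12$.

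Choose $\delta$ by $\delta^{-\lambda}=\lambda c_0\Lambda(p)/12$. Then $\rho_J>4$, and (28) holds because $\|x_0\|=2\delta$.

*Step 4. Divergence.* There is an outer index in $[n_J,n_J+k)$, and it does not exceed $n_p$. By (33), $\zeta>1$ at this index. Whenever $\zeta_n\ge\bar\zeta>1$, equation (32) gives

$$\zeta_{n+1}\ge\big(1+\tau_p(\bar\zeta^{\,\lambda}-1)\big)\zeta_n.$$

Thus $\zeta_n$ increases at least geometrically from that index on, and $\|x_i\|\to\infty$. ∎

**REMARK 2.** Given $\kappa\ge32$, take $k=1$ and $p=\lfloor m\rfloor-1$. Then $\Lambda(p)$ is comparable to $\Lambda(m)$, so Theorems 1 and 2 give the two-sided estimate announced in the Introduction. For large $\kappa$, the same order is obtained with any fixed number $k\le\sqrt\kappa$ of sweeps, by taking $p=\lfloor m/2\rfloor-1$.

**REMARK 3.** The hypotheses of [5] bound $A_*^{-1}F''(x^*)$ and impose a center-Hölder condition on $A_*^{-1}F''$. On a ball of finite radius they imply (5) with $\lambda=1$. They cannot remove the factor $\log\log\kappa$, because $F''$ is constant in Theorem 2 when $\lambda=1$.

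**REMARK 4.** The proof of (12) uses only two facts about $m$, namely (14) and $m\ge4$. Suppose that $H$ is self-adjoint and nonnegative and that $\dim E_1=n\ge4$. Each eigencoordinate of an orbit is monotone, so (14) holds with $m=n$ (compare [10]). Theorem 1 then holds with $\Lambda(n)$ in place of $\Lambda$. For $\lambda=1$, this gives a radius of order $1/(L\log n)$, however large $\kappa$ may be. By Theorem 2, this order is optimal for even $n\ge10$.

## 3. APPLICATIONS

We first verify (9) for classical splittings. Let $A_*$ be a symmetric positive definite matrix, and give $E_1=\mathbf R^n$ the energy inner product $\langle x,y\rangle=x^{\mathsf T}A_*y$. Suppose that $W=B_*+B_*^{\mathsf T}-A_*$ is positive definite. From $A_*=B_*T$ we obtain

$$[x]^2=(Tx)^{\mathsf T}W\,Tx,\qquad \langle Tx,y\rangle=(Tx)^{\mathsf T}B_*Ty.$$

Hence (9) holds with

$$M=\max\{1,\|W^{-1/2}B_*W^{-1/2}\|_2\}.$$

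If $\mu$ is the least eigenvalue of $W^{-1}A_*$, then

$$\mu\|x\|^2\le\|W^{-1/2}A_*x\|_2^2\le M^2[x]^2,$$

so (8) holds with $\kappa=\max\{32,2M^2/\mu\}$.

For SOR with parameter $\omega\in(0,2)$, we have $W=(2/\omega-1)\operatorname{diag}A_*$. After symmetric diagonal scaling, all entries of $A_*$ have modulus at most one. If each row has at most $r$ nonzero entries, it follows that

$$M\le\max\Big\{1,\frac{1+\omega r}{2-\omega}\Big\}, \tag{36}$$

for every ordering of the unknowns. No symmetry of $F'(x)$ is needed away from $x^*$.

**EXAMPLE.** Consider $\mathbf R^s$-valued functions on a uniform grid of mesh size $h$ in the unit cube of $\mathbf R^3$, with zero boundary values. Let $\Delta_h$ be the seven-point Laplacian, let $\partial_a^h$ denote central differences, and let $\Phi_a:\mathbf R^s\times\mathbf R^s\to\mathbf R^s$ be fixed symmetric bilinear maps. Define

$$F(x)=-\Delta_hx+\sum_{a=1}^3\partial_a^h\Phi_a(x,x),\qquad x^*=0. \tag{37}$$

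This system of Burgers type is in general not a gradient system. We apply Newton–SOR with a fixed $\omega\in(0,2)$.

The energy norm $\|\cdot\|$ is the discrete $H_0^1$ norm. Let $\|\cdot\|_q$ be the discrete $L^q$ norm. In this example, constants may depend on $\omega$, $s$, and the $\Phi_a$, but not on $h$.

Summation by parts gives $\|A_*^{-1}\partial_a^hg\|\lesssim\|g\|_2$, and the discrete Sobolev inequality gives $\|x\|_4\lesssim\|x\|$. Thus

$$\|A_*^{-1}(F'(x)-F'(y))v\|\lesssim\|x-y\|_4\|v\|_4\lesssim\|x-y\|\,\|v\|.$$

The matrix $B(x)-B(y)$ is the strictly lower triangular part of $F'(x)-F'(y)$. Estimating its entries gives

$$\|(B(x)-B(y))v\|_2\lesssim h^{-1}\|x-y\|_4\|v\|_4.$$

The symmetric part of $B_*$ is $\frac12(W+A_*)$, which is bounded below by a multiple of $h^{-2}$. Therefore

$$\|B_*^{-1}g\|\lesssim h^{-1}\|B_*^{-1}g\|_2\lesssim h\|g\|_2.$$

Consequently, (5)–(9) hold with $\lambda=1$, $\varepsilon=0$, $\kappa=O(h^{-2})$, and $L$, $M$ independent of $h$. By Theorem 1, there is $c_1>0$ such that, for all small $h$ and any numbers of sweeps, Newton–SOR converges to $x^*$ whenever

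$$\|x_0\|\le\frac{c_1}{\log\log(1/h)}. \tag{38}$$

For one sweep per step, a uniform forcing term satisfies $v\ge\|H\|=1-O(h^2)$. Formula (4) then gives only a radius $O(h^2)$.

Finally, Theorem 1 applies to the gradient method, without any symmetry of $A_*$. Let $E_2$ be a Hilbert space, let $^{\mathsf T}$ denote the adjoint, and suppose that $A_*^{-1}F'$ has Lipschitz constant $L$ on $U(x^*,1/(2L))\subseteq D$. The iteration

$$x_{i+1}=x_i-\|A_*\|^{-2}F'(x_i)^{\mathsf T}F(x_i) \tag{39}$$

is (2),(3) with $k_i=1$, $A_i=F'(x_i)$, and $B(x)=\|A_*\|^2(F'(x)^{\mathsf T})^{-1}$.

The operator $B_*^{-1}B(x)$ is the inverse of the adjoint of $A_*^{-1}F'(x)$, so it has Lipschitz constant at most $4L$ on this ball. Also $H=I-\|A_*\|^{-2}A_*^{\mathsf T}A_*$ is self-adjoint and nonnegative. We may thus take $M=1$ and $\kappa=\max\{32,\operatorname{cond}(A_*)^2\}$. Hence (39) converges to $x^*$ whenever

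$$\|x_0-x^*\|\le\frac{c_2}{L\log_2\log_2\kappa}, \tag{40}$$

with an absolute constant $c_2>0$. This differs from the classical radius $2/(3L)$ of Newton's method only by a factor that is doubly logarithmic in the condition number.
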